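# How Far Greedy Guarantees Transfer to Constrained Robust Submodular Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained robust submodular partitioning asks for $m$ disjoint feasible blocks whose smallest value is as large as possible. Wang, Zhou, Lavania and Bilmes obtained the ratio $\frac{\alpha}{m\alpha+1}$ for any down-closed constraint, assuming that greedy is an $\alpha$-approximation for one block on every subset of the ground set. We ask which coefficient can replace $m$ under this assumption.

For the usual maximum-gain greedy step, the answer is 2 when individual elements have vanishing value relative to the optimum. In general it lies between 2 and 3. Our main result is the lower bound: for every $c<2$, achieving $\frac{\alpha}{c\alpha+1}$ for small $\alpha$ and large $m$ requires exponentially many value and membership queries. For modular functions with vanishing elements, the optimal coefficient is $1-1/m$ for every $\alpha$ and $m\ge2$. Round-robin greedy attains the corresponding guarantees.

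Under $p$ matroid constraints, we also find the exact ratios of Min-Block Greedy, $\frac1{m+p}$, and of Round-Robin Greedy with the best number of singleton blocks, $\frac1{p+3-2/m}$.

## 1 Introduction

Robust partitioning divides a ground set so that every block is valuable according to a common monotone submodular function $f$. Wang et al. [13] require in addition that each block belong to a down-closed family $\mathcal C$. Their most general result, Theorem 1 of [13], needs no structural knowledge of $\mathcal C$. It converts a greedy guarantee $\alpha$ for one block into a guarantee for $m$ blocks, raising the approximation factor from $1/\alpha$ to $1/\alpha+m$.

We study how much of this increase is necessary. Call an instance *$\alpha$-greedy* if the one-block guarantee holds on every subset of the ground set. Let $\mu$ be the largest singleton value. Our contributions are as follows.

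1. **A lower bound for all algorithms (Theorem 5).** For $\alpha<1/3$ and sufficiently many blocks, subexponentially many queries cannot achieve a ratio of
$$\frac{\alpha}{c(\alpha)\,\alpha+1}+\epsilon,\qquad\text{where}\quad c(\alpha)=\frac{2-\alpha}{1+\alpha-\alpha^2}\ge 2-3\alpha,\tag{1}$$
on instances that are $\alpha$-greedy for the maximum-gain step. This holds even when $\mu/OPT\to0$.

2. **A nearly matching guarantee (Theorem 2).** With that step, Round-Robin Greedy has ratio $\frac{\alpha}{3\alpha+1}$ and value at least $\frac{\alpha}{2\alpha+1}(OPT-\mu)$. For vanishing elements and many blocks, the optimal ratio is therefore $\frac{\alpha}{2\alpha+1}+O(\alpha^3)$.

3. **The modular case (Theorem 4).** For modular $f$ and vanishing elements, Round-Robin Greedy is optimal for every $\alpha\in(0,1]$ and $m\geq 2$.

4. **Specific constraints.** We obtain the following ratios.

| Setting | Guarantee in [13] | This paper |
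|---|---|---|
| Min-Block Greedy, $p$ matroids | $\frac1{m+p+1}$ | exactly $\frac1{m+p}$ |
| Round-Robin Greedy, $p$ matroids | $\frac{1-1/e}{5}$, for $p=1$ | exactly $\frac1{p+3-2/m}$, with the best number of singleton blocks |
| One knapsack | $\frac1{m+2/(1-1/e)}$ | at least $0.16$, by a different algorithm |

Theorems 4 and 5 use specially constructed constraints, and their greedy promise concerns the given function $f$. They limit what follows from the assumption of [13]. They are not hardness results for matroids or knapsacks.

## 2 Related Work

**Unconstrained partitioning.** Wei et al. [14] proved the ratio $1/m$ for Min-Block Greedy. Barman and Krishnamurthy [3] obtained a constant by removing large singletons and running round-robin. Boehmer [4] gave a $2/5$-approximation, whose rule for selecting a block we adapt in Section 5.2. Ratios above $1-1/e$ are NP-hard [8].

**Constrained partitioning.** Amanatidis et al. [1] obtain $1/(2p+5)$ of the feasible maximin share under $p$-system constraints, even for agents with different functions and constraints. Hummel [7] treats modular functions under general down-closed constraints, given an exact or nearly exact one-block oracle. Mirrokni and Zadimoghaddam [11] prove a bound of the form $1/(2+\beta)$ for randomized core-sets. Like their analysis and that of [13], ours uses the fact that deleting unselected elements does not change a greedy solution.

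**Lower bounds.** The query lower bound of roughly $1/p$ for $p$-systems [2] already holds for one block, so it does not measure the cost of having several. Hiding a random partition is a standard method [10]. The extra difficulty here is that greedy must succeed on every subset, including subsets correlated with the hidden partition. We use a perturbation of $f$ that guides greedy on those subsets and is invisible to an algorithm that cannot find them. Its submodularity rests on the known fact that adding a large strictly submodular function makes any set function submodular [12].

## 3 Preliminaries and Formulation

Let $f:2^V\to\mathbb R_{\ge0}$ be normalized, monotone and submodular, with $|V|=n$. Write $f(v|A)=f(A\cup\{v\})-f(A)$ and $\mu=\max_v f(v)$. The family $\mathcal C$ is down-closed. We assume that it contains all singletons and that $n\ge m$. An element $v\notin A$ is *addable* to $A$ if $A\cup\{v\}\in\mathcal C$.

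The objective is
$$OPT=\max\Big\{\min_{j\in[m]}f(A_j):\ A_1,\dots,A_m\in\mathcal C\text{ pairwise disjoint}\Big\}.$$
Elements may remain unallocated. Algorithms have a value oracle for $f$ and a membership oracle for $\mathcal C$. We write $ALG$ for the smallest block value in the output. Ratios of randomized algorithms are in expectation.

Fix costs $w(v)>0$ and an order on $V$ for breaking ties. A *greedy step* adds to $A$ the available addable element maximizing $f(v|A)/w(v)$. Unless stated otherwise, $w\equiv1$, which is the *maximum-gain step*. Let $G(U)$ be the set obtained from $\emptyset$ by greedy steps within $U$, continued until nothing is addable.

**Definition 1 ($\alpha$-Greedy Instance).** The instance is $\alpha$-greedy if, for every nonempty $U\subseteq V$,
$$\max\Big\{f(G(U)),\ \max_{v\in U}f(v)\Big\}\ \ge\ \alpha\max_{S\subseteq U,\ S\in\mathcal C}f(S).$$

This is the form in which [13] uses its assumption, since the proof there applies it to reduced ground sets. For the maximum-gain step, the singleton term is redundant.

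For an integer $p\ge1$, the family $\mathcal C$ is a *$p$-system* if the maximal feasible subsets of any set differ in size by a factor of at most $p$. An intersection of $p$ matroids is a $p$-system. The next lemma is the classical greedy analysis.

**Lemma 1 (Greedy on $p$-Systems [5]).** *Let $\mathcal C$ be a $p$-system, let $A=G(U)$, and let $O\subseteq U$ be feasible. Then $\sum_{o\in O}f(o|A)\le p\,f(A)$. In particular, the instance is $\frac1{p+1}$-greedy.*

*Proof.* Let $A^i$ consist of the first $i$ picks. At most $pi$ elements of $O\setminus A$ are not addable to $A^i$, because $A^i$ is maximal in its union with them. No element of $O\setminus A$ is addable to $A$.

List $O\setminus A$ in the order in which its elements cease to be addable. For $i=\lceil s/p\rceil\le|A|$, the $s$-th element is addable to $A^{i-1}$. Its marginal value is therefore at most the gain of pick $i$. Each pick is charged at most $p$ times. □

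Our guarantees use the following decomposition, which follows the split in Lemma 7 of [13].

**Lemma 2 (One Block Against the Others).** *Suppose $m$ blocks take greedy steps from a common pool, in any order and with any costs $w$. Suppose that at the end no unallocated element is addable to block $A$. Let $D$ contain the elements that other blocks took while they were addable to the current content of $A$. Then $A=G(V\setminus D)$.*

*Put $L=\frac1m\sum_{v\in D}f(v|A)$. If the instance is $\alpha$-greedy and $f(A),\mu\le t$, then*
$$OPT\le t/\alpha+t+L.\tag{2}$$
*For modular $f$, the middle term can be omitted. For a $p$-system with the maximum-gain step, $OPT\le(p+1)t+L$.*

*Proof.* An element outside $D$ that another block takes is not addable to $A$ at that time or later. Hence, at each step of $A$, all addable elements of $V\setminus D$ are still available. The element chosen is the best of them, and none is addable at the end. Thus $A=G(V\setminus D)$.

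Let $O_1,\dots,O_m$ be optimal blocks. Definition 1 gives $f(O_j\setminus D)\le t/\alpha$. Submodularity gives
$$f(O_j\cap D)\le f(A)+\sum_{v\in O_j\cap D}f(v|A),$$
where $f(A)$ is unnecessary for modular $f$. Adding these bounds and averaging over $j$ proves (2).

For a $p$-system, start from $f(O_j)\le f(A)+\sum_{v\in O_j}f(v|A)$ and apply Lemma 1 to $O_j\setminus D$. □

Finally, deleting $g<m$ elements and $g$ blocks does not decrease $OPT$, because at least $m-g$ optimal blocks avoid the deleted elements (compare Lemma 5 of [13]). Deletion also preserves Definition 1.

## 4 Min-Block Greedy Based Algorithm

Min-Block Greedy repeatedly lets a block of minimum value take a greedy step. With the maximum-gain step, the singleton comparison in [13] never improves a block. The objective value is therefore fixed as soon as a minimum block cannot be extended.

**Theorem 1 (Min-Block Greedy).** *On an $\alpha$-greedy instance, Min-Block Greedy with the maximum-gain step satisfies $ALG\ge\frac{\alpha}{(m-1)\alpha+1}OPT$. For a $p$-system this ratio is $\frac1{m+p}$.*

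*Proof.* Stop when a minimum block $A$ cannot be extended, and let $t=f(A)$. Every other nonempty block had value at most $t$ before receiving its last element. Some optimal block $O$ avoids all these last elements, since there are at most $m-1$ of them. Hence $f(O\cap D)\le(m-1)t$. Since $A=G(V\setminus D)$, we also have $f(O\setminus D)\le t/\alpha$. □

The next example extends the unconstrained example in Lemma 3 of [13].

**Lemma 3 (Tightness of Theorem 1).** *For all $m,p\ge1$ and $0<\epsilon<1$, there are a weighted coverage function and $p$ partition matroids with $OPT\ge m+p$ on which Min-Block Greedy has value at most $1+2\epsilon$.*

*Proof.* Set $\eta_0=\epsilon$. For $i\in[m]$, let
$$k_i=\lceil2/\eta_{i-1}\rceil,\qquad n_i=mk_i,\qquad \eta_i=\eta_{i-1}/(4n_i).$$
Then $\sum_{l>i}n_l\eta_l\le\eta_i/3$, and $1/k_l+\eta_l<\eta_i$ whenever $l>i$.

Take $m$ disjoint regions of weight 1, and cut region $i$ into $k_i$ equal cells. There are three kinds of elements.

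- The set $V_i$ has $m$ elements for each cell of region $i$. Each covers that cell and a private point of weight $\eta_i$.
- The element $v_i$ covers region $i$ and a private point of weight $d_i$, where $d_1=\epsilon$ and $d_{i+1}=d_i+(n_i-\frac12)\eta_i$.
- For $\ell\in[p]$, the set $Z_\ell$ has $m$ elements, each covering a private point of weight 1.

Matroid $\ell$ permits at most one element of $Z_\ell\cup\{v_1,\dots,v_m\}$. Giving each block one element for every cell and one from every $Z_\ell$ shows $OPT\ge m+p$.

The first $m$ steps put the elements $v_i$ in different blocks. Call the block containing $v_i$ block $i$. No element of any $Z_\ell$ is now addable.

We claim that blocks $1,\dots,m$ take all of $V_1,\dots,V_m$, respectively and in that order. Once $V_1,\dots,V_{i-1}$ are gone, block $i$ prefers $V_i$ to every later $V_l$. It stays below all later blocks until it takes the last element of $V_i$. Its value is then $1+d_{i+1}+\eta_i/2$, while later blocks never exceed $1+d_{i+1}+\eta_i/3$. The claim follows by induction.

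Block $m$ ends with value at most $1+\epsilon+\sum_i n_i\eta_i\le1+2\epsilon$. □

## 5 Round-Robin Greedy Based Algorithms

### 5.1 The Maximum-Gain Step

Algorithm 7 of [13] chooses its singleton blocks by guessing a threshold. We try every possible number of them.

```
Algorithm 1: Round-Robin Greedy
input: f, V, m, constraint C
for g = 0, ..., m-1 do
    Put each of the g most valuable singletons in its own block;
    Let the other m-g blocks take maximum-gain steps in cyclic order,
      skipping blocks that cannot be extended, until none can be;
return the best of these m partitions;
```

**Theorem 2 (Round-Robin Greedy).** *On an $\alpha$-greedy instance, Algorithm 1 satisfies*
$$OPT\le\Big(\frac1\alpha+1\Big)ALG+\Big(1-\frac1m\Big)\big(ALG+\min\{\mu,ALG\}\big).\tag{3}$$
*In particular, $ALG\ge\frac{\alpha}{3\alpha+1}OPT$ and $ALG\ge\frac{\alpha}{2\alpha+1}(OPT-\mu)$. The coefficient $\frac1\alpha+1$ in (3) can be replaced by $\frac1\alpha$ for modular $f$, and by $p+1$ for a $p$-system.*

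*Proof.* Put $t=ALG$, and let $g$ count the singletons of value greater than $t$. We have $g<m$, since otherwise the run with $m-1$ singleton blocks would have value greater than $t$.

In run $g$, one of the $m'=m-g$ round-robin blocks, say $A$, has value at most $t$. All singletons in the reduced instance have value at most $\mu'=\min\{\mu,t\}$.

At most $m'-1$ elements of $D$ are taken before the first turn of $A$. Each has marginal value at most $\mu'$. Between any pick of $A$ and its next turn, at most $m'-1$ further elements of $D$ are taken. Each was available and addable at that pick, so its marginal value to $A$ is at most the gain of the pick. Once $A$ is skipped, $D$ stops growing. Therefore
$$\sum_{v\in D}f(v|A)\le(m'-1)(\mu'+t).$$
Apply Lemma 2 to the reduced instance and use $m'\le m$. □

**Lemma 4 (Tightness for $p$ Matroids).** *For $m\ge2$ and $p\ge1$, the worst-case ratio of Algorithm 1 under $p$ matroid constraints is exactly $\frac1{p+3-2/m}$.*

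*Proof.* Theorem 2 gives the guarantee. For the example, take $m-1$ elements $b_j$, each covering a private point of weight $m$. For each $i\in[m]$, add:

- an element $x_i$ and a set $Y_i$ of $m$ elements, all covering the same point of weight 1;
- a set $W_i$ of $m-1$ elements and sets $Z_{i,1},\dots,Z_{i,p}$ of $m$ elements each, all covering private points of weight 1.

Matroid $\ell$ permits at most one element of $\{x_i\}\cup Z_{i,\ell}$ for each $i$. The tie-breaking order begins $x_1,W_1,x_2,W_2,\dots,x_m,W_m$.

Any partition with a singleton block has value at most $m$. When $g=0$, the first $m-1$ blocks take the $b_j$ and then share $W_1,\dots,W_m$. Meanwhile, the last block takes $x_1,\dots,x_m$. It gains nothing from the $Y_i$ and cannot use the $Z_{i,\ell}$, so its value is $m$.

For comparison, give every block one element of each $Y_i$ and each $Z_{i,\ell}$. Give block $j<m$ the element $b_j$ and $m-2$ elements of $\bigcup_iW_i$. Give the last block the remaining $2m-2$ elements of that union. Every block has value $(p+3)m-2$. □

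### 5.2 Steps with Costs

For general costs, we replace the cyclic order by a constrained, cost-weighted version of Boehmer's rule [4].

**Theorem 3 (Greedy Steps with Costs).** *Suppose the instance is $\alpha$-greedy for costs $w$, and let $0<\delta\le1$. In time polynomial in $n$ and $1/\delta$, one can find a partition satisfying (3) with its right side multiplied by $1+\delta$.*

*Proof.* Given a target $t$, put each element of value at least $t$ in its own block, stopping if all blocks are filled. Among the other $m'$ blocks, call a block active if it has value below $t$ and can be extended. Repeatedly execute the greedy step with the highest score among the active blocks. The run succeeds if all blocks reach $t$.

Suppose block $A$ ends below $t$. If block $B$ took $v\in D$, then $A$ was active at that time and could have taken $v$. The gain of $v$ to $B$ was therefore at least $f(v|A)$. Each of these $m'$ blocks has final value at most $t+\min\{\mu,t\}$. Lemma 2, applied to the reduced instance, gives
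$$OPT\le(1/\alpha+1)t+(1-1/m)(t+\min\{\mu,t\}).$$

Let $s$ be the $m$-th largest singleton value. Then $s\le OPT\le ns$, so we may assume $s>0$. Try $t=s(1+\delta)^i$ for $i=0,1,\dots$ until the first failure, and return the preceding partition. The first run succeeds, there are $O(\delta^{-1}\log(2n))$ runs, and the failing target is at most $(1+\delta)ALG$. □

For a knapsack, the gain-per-cost step satisfies Definition 1 with $\alpha=(1-1/e)/2$ [9]. This yields the following bound.

**Corollary 1 (Knapsack Constraint).** *Under one knapsack constraint, the ratio $\big((1+\delta)(3+\frac2{1-1/e})\big)^{-1}$ is achievable in polynomial time for every $m$. It exceeds $0.16$ for small $\delta$.*

## 6 Lower Bounds for All Algorithms

Throughout this section, greedy uses the maximum-gain step. The constructions work for every tie-breaking order. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

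In both constructions, $V$ is an array with $m$ columns. Independently in each row, assign the elements to *classes* $O_1,\dots,O_m$ by a uniformly random bijection. We call this the *hidden partition*.

We use two probability bounds.

- Any $s$ specified elements all lie in $K$ specified classes with probability at most $(K/m)^s$.
- A sum of $s$ independent indicators exceeds its mean by $u$ or more with probability at most $e^{-2u^2/s}$. The same holds when the indicators form independent groups, each sampled without replacement [6, Theorems 1 and 4].

**Lemma 5 (Indistinguishability).** *Suppose the hidden partition determines an instance $(f,\mathcal C)$. Let $(f^\circ,\mathcal C^\circ)$ and $\omega>0$ be independent of it. Assume that:*

1. *with probability $1-o(1)$, the instance is $\alpha$-greedy and has $OPT\ge\omega$;*
2. *uniformly over fixed sets $S$, the two pairs of oracles disagree on $S$ with probability $e^{-\Omega(n)}$;*
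3. *among any $m$ disjoint members of $\mathcal C^\circ$, one has $f^\circ$-value at most $(\theta+o(1))\omega$.*

*Then any fixed ratio greater than $\theta$ on the instances in condition 1 requires $e^{\Omega(n)}$ queries.*

*Proof.* Count the output blocks as additional queries. Fix the algorithm's random bits and run it on $(f^\circ,\mathcal C^\circ)$, stopping after $e^{\beta n}$ queries. For small $\beta>0$, a union bound shows that $(f,\mathcal C)$ gives the same answers with probability $1-o(1)$.

In that event, a feasible output has value at most $(\theta+o(1))\omega$. In any event, its ratio is at most 1. Conditioned on the event in condition 1, the expected ratio is therefore at most $\theta+o(1)$. □

We call $(f^\circ,\mathcal C^\circ)$ the *public* instance.

### 6.1 The Modular Case

**Theorem 4 (Modular Lower Bound).** *Fix $\alpha\in(0,1]$, $m\ge2$ and $\epsilon>0$. A randomized algorithm with ratio $\frac{\alpha}{(1-1/m)\alpha+1}+\epsilon$ on $\alpha$-greedy instances needs $e^{\Omega(n)}$ queries for infinitely many $n$. This holds even for modular $f$ with $\mu/OPT=O(1/n)$.*

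*Proof.* Let $P$ consist of $k$ rows, and add $k'=\lfloor k/\alpha-k/m\rfloor$ further rows. For small $\delta>0$, put
$$f(S)=|S|+\delta|S\cap P|,\qquad x_j(S)=|S\cap P\cap O_j|.$$
A set $S$ is feasible if at least one of the following holds:

- (a) $|S|\le(1+\delta)k$ or $S\subseteq P$;
- (b) $|S|\le\lceil k+\alpha(x_j(S)-k/m)\rceil$ for some $j$;
- (c) $S\subseteq O_j$ for some $j$.

Deleting an element lowers the right side of (b) by at most 1, so the family is down-closed. By (c), $OPT\ge k+k'$.

Greedy on $U$ first takes all of $U\cap P$. If it goes on to take all of $U$, it is optimal. Otherwise its output $A$ is at least as large as every subset of $U$ of type (a) or (b), and $|A|\ge k+\alpha(x_j(U)-k/m)$ for all $j$. A subset of $U$ of type (c) has size at most $x_j(U)+k'\le|A|/\alpha$. Since $A\supseteq U\cap P$, the instance is $\alpha$-greedy.

Let the public instance consist of $f$ and the sets of type (a). Among $m$ disjoint public sets, one has size at most $(1+\delta)k$, because $|P|=mk$. Its value is at most $(1+\delta)^2k$.

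Fix a set $S$ that is not public. It has type (c) with probability at most $m^{1-|S|}$. Type (b) requires
$$x_j(S)\ge k/m+|S|-k-1\ge|S|/m+\delta k/2-1.$$
This has probability $e^{-\Omega(k)}$, since $x_j(S)$ is a sum of $k$ independent indicators with mean at most $|S|/m$. Apply Lemma 5 with $\omega=k+k'$ and $\delta$ sufficiently small. □

Theorem 4 matches the modular version of (3) as $\mu/OPT\to0$.

### 6.2 The Submodular Case

Inequality (2) has two losses beyond $t/\alpha$. The term $L$ accounts for competition over scarce elements, which Theorem 4 exploits. The term $t$ accounts for elements that duplicate what the block already covers. We now make both losses nearly unavoidable in the same instance.

**Parameters.** Fix a rational $a\in(0,1/3]$. With $c=c(a)\le2$ as in (1), set
$$t=\frac a{ca+1},\qquad z=\frac ta,\qquad q=ct,\qquad\sigma=aq,\qquad\lambda=a(1-ac).$$
Direct substitution gives
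$$z+q=1,\qquad t+\sigma=a,\qquad\lambda z+\sigma=t,\qquad z(1-a)(1-\lambda)+q=z.\tag{4}$$
The last identity is equivalent to $c(1+a-a^2)=2-a$. Since $c\le2$ and $a\le1/3$, we also have $0<\lambda<1$ and
$$\sigma\le t,\qquad t+q\le z,\qquad t+3\sigma\le z.\tag{5}$$

Choose $0<\delta\le t$ with $1/\delta$ an integer. Put $K=2/\delta^3$ and fix $m\ge2K$. For a large integer $N$, put $M=2N/\delta^2$ and $\eta=\delta^2/N$. We take $N$ such that $aN$, $aN/z$, $aM$ and $\sigma/\eta$ are integers.

**Ground set and base function.** The first $N$ rows form the set $\Gamma$ of *coarse* elements. Its first $\lfloor\lambda m\rfloor$ columns form $P$, and $Q=\Gamma\setminus P$. Another $M$ rows form the set $F$ of *fine* elements. Define
$$r(S)=\frac zN\,\#\{\text{coarse rows met by }S\},\qquad \phi(S)=\frac qM|S\cap F|,$$
$$f_0(S)=r(S)+\min\{\sigma,\ \eta|S\cap\Gamma|\}+\phi(S).$$
This function is normalized, monotone and submodular. We call its middle term the *bonus*. Each class has $r(O_j)=z$, $\phi(O_j)=q$, and bonus at most $\delta^2$.

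**Constraint.** A set $S$ is feasible if at least one of the following holds.

- **(C1)** $r(S)\le t$ and $r(S)+\phi(S)\le t+\delta$.
- **(C2)** $S\cap\Gamma\subseteq P$, $r(S)\le a$ and $\phi(S)\le\sigma$.
- **(C3)** $S\cap\Gamma\subseteq O_j$ for some $j$, $r(S)\le a$ and $\phi(S)\le\sigma$.
- **(C4)** $r(S)\le t$, $\phi(S)\le\sigma$, and $S\cap F$ meets at most $K$ classes.
- **(C5)** $S\subseteq O_j$ for some $j$.

Each condition is down-closed. By (C1), all singletons are feasible for large $N$.

**Guiding greedy.** Call $B\subseteq\Gamma$ *critical* if $r(B)=t$ and $\eta|B|<\sigma$. For a critical set, let
$$\Lambda(B)=B\cup\{v\in Q:\ B\text{ does not meet the row of }v\}.$$
We say that $B$ *exposes* class $j$ if
$$|O_j\cap\Lambda(B)|>|\Lambda(B)|/m+2\delta N.\tag{6}$$
Sets that are not critical expose no class.

Let $h(S)$ be $|S\cap P|$ plus the number of fine elements of $S$ in classes exposed by $S\cap\Gamma$. The objective is
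$$f(S)=f_0(S)+\gamma\Big(h(S)+n|S|(2n-|S|)\Big),\qquad\gamma=\frac{\delta q}{2Mn^3}.\tag{7}$$

**Lemma 6 (Perturbation).** *The function $f$ is normalized, monotone and submodular, and $f_0\le f\le(1+\delta)f_0$. At a set $S$, a maximum-gain step for $f$ maximizes $f_0(v|S)$ and, subject to that, $h(S\cup\{v\})$.*

*Proof.* Since $0\le h\le n$, the marginals of $h$ are at least $-n$. Its second differences $h(S+u+v)-h(S+u)-h(S+v)+h(S)$ are at most $2n$. The function $n|S|(2n-|S|)$ has marginals at least $n$ and second differences $-2n$. Their sum is therefore monotone and submodular.

This sum vanishes at $\emptyset$ and is at most $2n^3$. Every nonempty set has $f_0\ge q/M$, which proves the two-sided bound.

We have $z/N\ge\eta\ge2q/M$, and the bonus increases by either $\eta$ or 0. Thus distinct $f_0$-marginals at the same set differ by at least $q/M>\gamma n$. The cardinality term in (7) is the same for all candidates, and the last claim follows. □

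**Lemma 7 (Few Exposed Classes).** *With probability $1-o(1)$, every critical set exposes at most $K$ classes.*

*Proof.* If $B$ exposes $j$, then one of two things happens. Either $|O_j\cap B|>\delta N$, or the number of elements of $O_j\cap Q$ in rows missed by $B$ exceeds its mean by more than $\delta N$.

Since $|B|<N/\delta^2$, at most $1/\delta^3$ classes have the first property.

The second property depends only on the rows that $B$ meets. Fix these rows and a set of $1/\delta^2$ classes. Their total count is a sum of at most $N/\delta^2$ indicators, sampled without replacement within each row and independently across rows. If all these classes have the second property, the total exceeds its mean by $N/\delta$. This has probability at most $e^{-2N}$.

A union bound over at most $2^N2^m$ choices shows that, with probability $1-o(1)$, fewer than $1/\delta^2$ classes have the second property for every $B$. The two counts sum to at most $K$. □

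**Lemma 8 (Greedy on Every Subset).** *In the event of Lemma 7, every $U\subseteq V$ and every feasible $S\subseteq U$ satisfy*
$$f(S)\le(1+\delta)\Big(\frac1a+\frac{5\delta}t\Big)f(G(U)).$$

*Proof.* An element that ceases to be addable never becomes addable again. By Lemma 6, greedy therefore proceeds in four phases, always among addable elements.

1. It takes coarse elements in new rows, preferring $P$ to $Q$.
2. It takes further coarse elements while they increase the bonus.
3. It takes fine elements, preferring exposed classes.
4. It takes elements of zero $f_0$-gain.

Let $B\subseteq\Gamma$ be its set after phase 2, and let $A=G(U)$.

Suppose first that $r(B)<t$. By (C1), $B$ meets every coarse row that $U$ meets and has the same bonus as $U$. If greedy takes all of $U\cap F$, then $f_0(A)=f_0(U)$ and we are done. Otherwise (C1) gives $f_0(A)\ge t+\delta-q/M\ge t$.

We may therefore assume $f_0(A)\ge t$ in all cases. It suffices to prove
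$$f_0(S)\le f_0(A)/a+5\delta.\tag{8}$$
If $S$ satisfies one of (C1)–(C4), then (5) gives $f_0(S)\le t+3\sigma+\delta\le z+\delta$. This implies (8), since $z=t/a$.

Now let $S\subseteq O_j$. Then
$$f_0(S)\le r(S)+\phi(S)+\delta,\qquad r(S)\le z,\qquad\phi(S)\le q.\tag{9}$$
Since $\min\{\sigma,\phi(S)\}\ge a\phi(S)$, inequality (8) follows whenever
$$f_0(A)\ge t+\min\{\sigma,\phi(S)\}.\tag{10}$$
The following cases are exhaustive.

*Case 1: $r(B)<t$.* Here $r(S)\le r(U)<t$. By (5) and (9), $f_0(S)\le t+q+\delta\le z+\delta$.

*Case 2: $r(B)\ge a$, or $r(B)\ge t$ and the bonus of $B$ equals $\sigma$.* Then $f_0(A)\ge a=t+\sigma$, which gives (10).

*Case 3: $t<r(B)<a$.* Feasibility implies that $B$ lies in $P$ or in a single class. By (C2) or (C3), any fine elements of total weight at most $\sigma$ can be added. Hence $\phi(A)\ge\min\{\sigma,\phi(U)\}$, which gives (10).

*Case 4: $B$ is critical and exposes $j$.* In phase 3, greedy begins with fine elements of exposed classes. There are at most $K$ such classes, so (C4) lets it continue until the fine weight reaches $\sigma$ or these elements run out. Hence $\phi(A)\ge\min\{\sigma,\phi(U\cap O_j)\}$, which gives (10).

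*Case 5: $B$ is critical and does not expose $j$.* Phase 1 prefers $P$, and (C2) permits new rows from $P$ until $r$ reaches $a$. Since $r(B)=t<a$, the set $B$ meets every row that $U\cap P$ meets.

The bonus is not saturated. By (C1), phase 2 has therefore taken every element of $U$ in the rows met by $B$. It follows that $U\cap\Gamma\subseteq\Lambda(B)$.

The set $B$ meets $aN$ rows and satisfies $|B|/m\le\delta N$. The fraction of columns in $Q$ is at most $1-\lambda+\delta$. Since (6) fails,
$$r(S)\le\frac zN\Big(\frac{|\Lambda(B)|}m+2\delta N\Big)\le z(1-a)(1-\lambda)+4\delta.$$
By (9) and the last identity in (4), $f_0(S)\le z+5\delta$. This proves (8). □

For the public instance, let $\mathcal C^\circ$ consist of the sets satisfying (C1) or (C2). Obtain $f^\circ$ from (7) by replacing $h(S)$ with $|S\cap P|$. Neither depends on the hidden partition, and $f^\circ\le(1+\delta)f_0$.

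**Lemma 9 (The Public Instance).** *On each fixed set, the true and public oracles disagree with probability $e^{-\Omega(N)}$. Among any $m$ disjoint members of $\mathcal C^\circ$, one has $f^\circ$-value at most $(1+\delta)(t+2\delta)$.*

*Proof.* The values at $S$ can differ only if $S\cap\Gamma$ exposes a class. For fixed $B$, the left side of (6) is a sum of $N$ independent indicators with mean $|\Lambda(B)|/m$. The values therefore differ with probability at most $me^{-8\delta^2N}$.

Membership can differ only if $S\in\mathcal C\setminus\mathcal C^\circ$. Such a set violates (C1). If it satisfies (C4), then $\phi(S)>\delta$. If it satisfies (C3), then $r(S)>\delta$, because $\sigma,\delta\le t$. If it satisfies (C5), then $r(S)>\delta$ or $\phi(S)>\delta$.

In each case, one of the fixed sets $S\cap\Gamma$ and $S\cap F$ has more than $\delta N$ elements and lies in at most $K$ classes. Since $K/m\le1/2$, this has probability at most $2^{m+1-\delta N}$.

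Now take $m$ disjoint public sets. Since $|\Gamma|=mN$, at least $(1-\delta)m$ of them contain at most $N/\delta$ coarse elements. These have bonus at most $\delta$. One of them, say $A$, contains at most $\lambda N/(1-\delta)$ elements of $P$.

If $A$ satisfies (C1), then $f_0(A)\le t+2\delta$. If it satisfies (C2), then (4) gives
$$f_0(A)\le\frac{\lambda z}{1-\delta}+\delta+\sigma\le\lambda z+\sigma+2\delta=t+2\delta.\qquad\square$$

**Theorem 5 (Submodular Lower Bound).** *For every $0<\alpha<1/3$ and $\epsilon>0$, there is $m_0$ such that the following holds for each fixed $m\ge m_0$. A randomized algorithm with ratio*
$$\frac{\alpha}{c(\alpha)\,\alpha+1}+\epsilon$$
*on $\alpha$-greedy instances needs $e^{\Omega(n)}$ value and membership queries for infinitely many $n$. This holds even when $\mu/OPT=O(1/n)$.*

*Proof.* Choose a rational $a\in(\alpha,1/3]$ so close to $\alpha$ that $t<\frac{\alpha}{c(\alpha)\alpha+1}+\epsilon/2$. Then choose $\delta$ so small that
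$$(1+\delta)\Big(\frac1a+\frac{5\delta}t\Big)\le\frac1\alpha,\qquad(1+\delta)(t+2\delta)<t+\frac\epsilon2.$$
Set $m_0=2K$.

By Lemmas 7 and 8, the instance is $\alpha$-greedy with probability $1-o(1)$. The hidden partition is feasible, so $OPT\ge z+q=1$. Also $n=m(N+M)=\Theta(N)$ and $\mu=O(1/N)$. Lemma 9 supplies the other two conditions of Lemma 5, with $\omega=1$. □

**Corollary 2 (The Best Coefficient).** *For no constant $c<2$ does a polynomial-query algorithm achieve $\frac{\alpha}{c\alpha+1}$ on $\alpha$-greedy instances for all $\alpha$ and $m$, even as $\mu/OPT\to0$. Algorithm 1 achieves $c=2$ in that limit and $c=3$ in general.*

*Proof.* Choose $\alpha<1/3$ with $2-3\alpha>c$, and apply Theorem 5 with a sufficiently small $\epsilon$. The guarantees are those of Theorem 2. □

## 7 Conclusions

For the maximum-gain step and vanishing elements, passing from one block to many adds 2 to the approximation factor in the worst case. Round-Robin Greedy attains this constant, and no polynomial-query algorithm lowers it.

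Two gaps remain. For a fixed $\alpha$, we have not determined the optimal ratio for submodular functions. With vanishing elements and many blocks, our bounds differ by $O(\alpha^3)$ for small $\alpha$ and are $1/3$ and $1/2$ at $\alpha=1$. For elements of arbitrary value, we know only that the best coefficient lies between 2 and 3.
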